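\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]

\begin{document}

\title[Constant payoff in dynamic programming]{A short proof of the constant payoff property in regular dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sorin, Venel and Vigeral proved that if the finite horizon values of a dynamic program with payoffs in $[0,1]$ converge uniformly, then long almost optimal plays collect their payoff at an almost constant rate. We give a self-contained proof that uses blocks of one fixed length and has no case distinction. The same estimate yields the discounted and continuous time versions.
\end{abstract}

\maketitle

\section{Presentation}

A dynamic program consists of a set $S$ of states, a nonempty set $\Phi(s)\subset S$ of successors for each state $s$, and a payoff $f:S\to[0,1]$. A sequence $\{s_m\}_{m\geq1}$ is a \emph{feasible play at $s$} if $s_1=s$ and $s_{m+1}\in\Phi(s_m)$ for all $m$. We write $f_m=f(s_m)$.

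The program $G_n(s)$ evaluates these plays by $\frac1n\sum_{m=1}^n f_m$. Its value $v_n(s)$ is the supremum of this average, and a play is \emph{$\varepsilon$-optimal} if its average is at least $v_n(s)-\varepsilon$. The program is {\bf regular} if $\|v_n-v\|\to0$ for some function $v$, where $\|\cdot\|$ is the supremum norm on $S$.

The main theorem of Sorin, Venel and Vigeral \cite{SVV} states that regular programs have the following property, in which $[x]$ denotes the integer part of $x$.

\medskip
\noindent{\bf P}: To each $\varepsilon>0$ corresponds an $n_0$ such that
\begin{equation}\label{P}
-3\varepsilon\ \leq\ \frac1n\sum_{m=1}^{[tn]}f_m-t\,v(s)\ \leq\ 3\varepsilon
\end{equation}
whenever $n\geq n_0$, $s\in S$, $t\in[0,1]$ and the play is $\varepsilon$-optimal in $G_n(s)$.
\medskip

We prove this theorem by following a single function: the shortfall of the accumulated payoff below a line of slope slightly larger than $v(s)$. Along any play, the shortfall never falls by more than a constant. It starts at $0$, and on an almost optimal play it is small compared with $n$ at time $n$. It is therefore small at all times in between, and this gives both sides of (\ref{P}) at once.

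\section{Examples and comments}

1) The proof in \cite{SVV} (Section 3) compares the two parts of the play, before and after stage $[tn]$, with the programs of lengths $[tn]$ and $n-[tn]$. Regularity applies only when these lengths are large. The two sides of (\ref{P}) are thus proved separately, each in two cases, according to the position of $t$ relative to $\varepsilon$ or $1-\varepsilon$, and a proposition of Lehrer and Sorin \cite{LS} is quoted. The same cutting argument gives a one-sided estimate in continuous time in Oliu-Barton and Vigeral \cite{OV} (Lemma 5), who trace it to \cite{LS}. We know of no other proof.

That proof is already short. The simplification here is to use one auxiliary length $N$, fixed before $n$ and $t$. The two programs of variable length disappear, and the four cases with them. No result is quoted, and the difference between $tn$ and $[tn]$ needs no separate estimate.

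\smallskip
2) The ingredients are known. The last inequality in (\ref{block}) below says that $v$ does not increase along a play. This observation is due to Lehrer and Sorin \cite{LS} (Proposition 1) and is the one used in \cite{SVV}; we include its one-line proof. Division into blocks of fixed length is the device of Fekete's subadditivity lemma. In dynamic programming, Renault \cite{R} uses blocks of bounded length (Lemma 3.4) and bounds of the type (\ref{block}) (Section 4.1) to study the existence of limit and uniform values. Controlling a play through nonnegative losses with a small total is customary in turnpike theory, see for instance Gr\"une and M\"uller \cite{GM}.

\smallskip
3) Regularity is necessary for {\bf P}: taking $t=1$ in (\ref{P}) gives $\|v_n-v\|\leq4\varepsilon$ for $n\geq n_0$.

\smallskip
4) The constant $3$ in (\ref{P}) cannot be replaced by a constant below $1$. Take $S=\{0,1\}$, $\Phi(s)=S$ and $f(s)=s$, a regular program with $v=1$. Let $0<\varepsilon<1$ and $n\geq1/\varepsilon$. The play that spends its first $[\varepsilon n]$ stages at $0$ and all the others at $1$ is $\varepsilon$-optimal in $G_n(0)$. At $t=\varepsilon$ the middle term of (\ref{P}) equals $-\varepsilon$.

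\section{Main result}

\begin{theo}[Sorin, Venel and Vigeral]\label{main}
Every regular program has property {\bf P}.
\end{theo}

\begin{proof}
Given $\delta>0$, choose $N$ such that $\|v_k-v\|\leq\delta$ for all $k\geq N$. Define the \emph{shortfall} of a feasible play at $s$ by
$$
D(x)=x\,(v(s)+\delta)-\sum_{m=1}^{[x]}f_m,\qquad x\in[0,\infty).
$$
For every integer $p\geq0$,
\begin{equation}\label{block}
\frac1N\sum_{m=p+1}^{p+N}f_m-\delta\ \leq\ v_N(s_{p+1})-\delta\ \leq\ v(s_{p+1})\ \leq\ v(s).
\end{equation}
For the last inequality, note that from $s$ one may follow the play to $s_{p+1}$ and then continue freely. As $f\geq0$, this gives $k\,v_k(s_{p+1})\leq(p+k)\,v_{p+k}(s)$; divide by $k$ and let $k\to\infty$.

With $p=[x]$, (\ref{block}) reads $D(x+N)\geq D(x)$. A step shorter than $N$ lowers $D$ by at most $N$, since $f\leq1$. Hence
\begin{equation}\label{drop}
D(y)\geq D(x)-N\qquad\text{whenever }0\leq x\leq y.
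\end{equation}

If $n\geq N$ and the play is $\varepsilon$-optimal in $G_n(s)$, then $D(n)\leq(\varepsilon+2\delta)n$. Since $D(0)=0$, (\ref{drop}) gives, for all $t\in[0,1]$,
\begin{equation}\label{squeeze}
-N\ \leq\ D(tn)\ \leq\ (\varepsilon+2\delta)n+N.
\end{equation}
The middle term of (\ref{P}) is $t\delta-D(tn)/n$. With $\delta=\varepsilon/2$ and $n\geq\max(N,N/\varepsilon)$, it lies in $[-3\varepsilon,\,3\varepsilon/2]$.
\end{proof}

Leaving $\delta$ free, (\ref{squeeze}) places the middle term of (\ref{P}) between $-\varepsilon-2\delta-N/n$ and $\delta+N/n$. So any constant larger than $1$ can replace $3$ in the theorem; compare comment 4.

\section{Extensions}

The two results below also come from \cite{SVV} (Section 4). We derive them from (\ref{drop}) and (\ref{squeeze}), which were proved for every $\delta>0$.

\subsection{Discounted case}
For $\lambda\in(0,1)$ put $\theta_m=\lambda(1-\lambda)^{m-1}$. The program $G_\lambda(s)$ evaluates a play by $\sum_{m\geq1}\theta_mf_m$. Let $n(t;\lambda)$ be the least $k$ with $\theta_1+\dots+\theta_k\geq t$, and $n(1;\lambda)=\infty$.

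\medskip
\noindent{\bf P$'$}: To each $\varepsilon>0$ corresponds a $\lambda_0>0$ such that
\begin{equation}\label{Pd}
-3\varepsilon\ \leq\ \sum_{m=1}^{n(t;\lambda)}\theta_mf_m-t\,v(s)\ \leq\ 3\varepsilon
\end{equation}
whenever $\lambda\leq\lambda_0$, $s\in S$, $t\in[0,1]$ and the play is $\varepsilon$-optimal in $G_\lambda(s)$.
\medskip

The argument in \cite{SVV} quotes the uniform Tauberian theorem of \cite{LS}. We keep only one idea from the proof of that theorem (see also \cite{OV}, Proposition 6): test $G_\lambda$ with a play that is almost optimal for a much longer finite horizon.

\begin{theo}
Every regular program has property {\bf P$'$}.
\end{theo}

\begin{proof}
Choose $K\geq1$ with $e^{-K}\leq\varepsilon/4$, then $\delta\in(0,1]$ with $3\delta(K+1)\leq\varepsilon/2$, then $N$ as in Section 3. Let $\lambda\leq\lambda_0=\min(1,\varepsilon)/(2N)$. For a feasible play at $s$, put
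$$
D_\lambda(k)=\sum_{m=1}^k\theta_m\,(v(s)+\delta-f_m),\qquad k=0,1,\dots,\infty .
$$
For integers $0\leq a<b$, summation by parts gives
\begin{equation}\label{abel}
D_\lambda(b)-D_\lambda(a)=\sum_{k=a+1}^{b-1}(\theta_k-\theta_{k+1})\big(D(k)-D(a)\big)+\theta_b\big(D(b)-D(a)\big).
\end{equation}
The coefficients are nonnegative and add up to $\theta_{a+1}\leq\lambda$. By (\ref{drop}), $D_\lambda$ therefore never falls by more than $\lambda N$.

Let $n=\lceil K/\lambda\rceil$, so that $n\geq N$ and $K\leq\lambda n\leq K+1$. By (\ref{squeeze}), a $\delta$-optimal play in $G_n(s)$ has $D\leq3\delta n+N$ on $[0,n]$. For this play, (\ref{abel}) with $a=0$ and $b=n$, together with $v(s)+\delta\leq2$, gives
$$
D_\lambda(\infty)\leq\lambda(3\delta n+N)+2(1-\lambda)^n\leq\varepsilon+\lambda N .
$$
Now $D_\lambda(\infty)$ is $v(s)+\delta$ minus the discounted payoff. So every $\varepsilon$-optimal play in $G_\lambda(s)$ has $D_\lambda(\infty)\leq2\varepsilon+\lambda N$, and hence, for all $k$,
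$$
-\varepsilon/2\leq-\lambda N\leq D_\lambda(k)\leq2\varepsilon+2\lambda N\leq3\varepsilon .
$$
Take $k=n(t;\lambda)$ and $\tau=\sum_{m=1}^k\theta_m$, so that $t\leq\tau\leq\min(1,t+\lambda)$. The middle term of (\ref{Pd}) equals $(\tau-t)v(s)+\tau\delta-D_\lambda(k)$. Since $0\leq(\tau-t)v(s)+\tau\delta\leq\lambda+\delta\leq\varepsilon$, (\ref{Pd}) follows.
\end{proof}

\subsection{Continuous time}
Suppose that each state $x\in X$ has a nonempty set of feasible trajectories $(x_r,u_r)_{r\geq0}$ with $x_0=x$, for instance those of a controlled differential equation. We assume that feasibility is preserved by time shifts and by concatenation, and that the payoff $r\mapsto g(x_r,u_r)$ is measurable with values in $[0,1]$. The problem $\Gamma_T(x)$ evaluates a trajectory by $\frac1T\int_0^Tg(x_r,u_r)\,dr$ and has value $V_T(x)$.

\begin{theo}
Under these assumptions, suppose that $V_T\to V$ uniformly on $X$. Then to each $\varepsilon>0$ corresponds a $T_0$ such that
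$$
-3\varepsilon\ \leq\ \frac1T\int_0^{tT}g(x_r,u_r)\,dr-t\,V(x)\ \leq\ 3\varepsilon
$$
whenever $T\geq T_0$, $x\in X$, $t\in[0,1]$ and the trajectory is $\varepsilon$-optimal in $\Gamma_T(x)$.
\end{theo}

\begin{proof}
Choose $N>0$ with $\|V_L-V\|\leq\varepsilon/2$ for all $L\geq N$, and put
$$
D(y)=y\,(V(x)+\varepsilon/2)-\int_0^yg(x_r,u_r)\,dr .
$$
Concatenation gives $L\,V_L(x_y)\leq(y+L)V_{y+L}(x)$ for all $L>0$, so $V(x_y)\leq V(x)$. The average payoff on $[y,y+N]$ is then at most $V_N(x_y)\leq V(x)+\varepsilon/2$. This means that $D(y+N)\geq D(y)$, and (\ref{drop}) follows as before. For $T\geq N$ and an $\varepsilon$-optimal trajectory we get $-N\leq D(tT)\leq2\varepsilon T+N$. The quantity to be bounded is $t\varepsilon/2-D(tT)/T$, so $T_0=\max(N,N/\varepsilon)$ suffices.
\end{proof}

\section{Two-player zero-sum games}

The proof is specific to one player, and we claim nothing for games. The first inequality in (\ref{block}) can fail there, because a minimizer who plays optimally for horizon $n$ may concede more than $v_N$ on a block of $N$ stages. This happens in the example of \cite{SVV} (Section 5.3). For stochastic games with finitely many states and actions, constant payoff theorems have been obtained by other methods: see Catoni, Oliu-Barton and Ziliotto \cite{COZ} for discounted games, and Ragel and Ziliotto \cite{RZ} for finite horizons.

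\end{document}
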